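# The Price of Undefined Labels in Agnostic PAC Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal H\subseteq\{-1,+1,\star\}^{\mathcal X}$ have VC dimension $d$. Zou showed that $O(d/\varepsilon^2)$ examples suffice to learn $\mathcal H$ agnostically, as for total classes. We prove that this bound cannot be improved even when the best concept is the Bayes classifier and every other concept is worse by $1/4$. In that situation total classes need only $O(d+\log(1/\varepsilon))$ examples. More generally, suppose that the Bernstein condition holds with exponent $\alpha$ and that each concept is undefined with probability at most $s$. We show that the optimal sample complexity for expected excess error $\varepsilon$ is
$$\Theta\Big(\frac{d\,(s+\varepsilon)^\alpha}{\varepsilon^2}\log\frac4{s+\varepsilon}\Big).$$
Thus any fixed amount of undefined mass rules out fast rates. In contrast, for each $d$ the worst-case generalized Rademacher complexity of partial classes has the same leading constant as that of total classes.

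## 1 Introduction

A *partial concept* is a map $h:\mathcal X\to\{-1,+1,\star\}$, with $\star$ standing for "undefined" [AHHM21]. A class $\mathcal H$ shatters a set if each binary labeling of the set agrees with some concept. Its VC dimension is the largest size of a shattered set.

For a distribution $\mathcal D$ on labeled examples, put $\ell_h(x,y)=\mathbf 1\{h(x)\ne y\}$ and $\mathrm{er}_{\mathcal D}(h)=\mathbb E\,\ell_h$, so that $\star$ counts as a mistake. Let $h^*$ minimize the error over $\mathcal H$, and write $\mathcal E(h)=\mathrm{er}_{\mathcal D}(h)-\mathrm{er}_{\mathcal D}(h^*)$ for the excess error. We assume measurability and that minima are attained. Logarithms are natural, and $c,C$ denote positive universal constants.

Zou [Zou26] proved that $O((d+\log(1/\delta))/\varepsilon^2)$ examples give excess error $\varepsilon$ with probability $1-\delta$. This matches the lower bound for total classes. It leaves two kinds of improvement open: a faster rate on benign distributions, and a better constant.

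For total classes, the standard route to faster rates is the following condition [Tsy04, BM06, MN06].

**Definition 1.1.** Let $B\ge1$ and $\alpha\in(0,1]$. A distribution satisfies the *$(B,\alpha)$-Bernstein condition* for $\mathcal H$ if
$$\mathbb P[\ell_h\ne\ell_{h^*}]\le B\,\mathcal E(h)^\alpha\qquad\text{for all }h\in\mathcal H.$$
It has *undefined mass at most $s$* if $\mathbb P[h(x)=\star]\le s$ for all $h\in\mathcal H$.

Under this condition, empirical risk minimization (ERM) learns a total class from $O(Bd\,\varepsilon^{\alpha-2}\log(1/\varepsilon))$ examples [MN06]. Recent work on total classes gives the optimal dependence on the best error [MQZ26] and optimal rates under Tsybakov noise [HWX26]. For partial classes, [HM26] obtain the rate $o(n^{-1/2})$ on each fixed Bayes-realizable distribution. We know of no earlier bounds for partial classes that take the Bernstein condition into account.

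### 1.1 Main Results

Our first result shows that the rate of [Zou26] remains optimal under a much stronger assumption than Definition 1.1.

**Theorem 1.2 (Informal Theorem 2.1, with $s=1$).** *Learning a partial class of VC dimension $d$ can require $\Omega(d/\varepsilon^2)$ examples even if $h^*$ is the Bayes classifier, is defined on the whole support, and beats every other concept by $1/4$.*

For a total class with such a gap, uniform convergence shows that ERM finds $h^*$ with probability $1-\varepsilon$ from $O(d+\log(1/\varepsilon))$ examples. The dependence on $\varepsilon$ is therefore exponentially worse for partial classes. Fast rates also fail for halfspaces with margin, the motivating example of a partial class (Theorem 2.2).

Next we determine how much undefined mass can be tolerated. Consider the least sample size with which some learner has $\mathbb E\,\mathcal E(\hat h)\le\varepsilon$ on all $(B,\alpha)$-Bernstein distributions of undefined mass at most $s$. Let $m$ be its supremum over classes of VC dimension at most $d$.

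**Theorem 1.3 (Theorems 2.1 and 4.1).** *Let $d\ge1$, $B\ge161$, $\alpha\in(0,1]$, $s\in[0,1]$, $\varepsilon\in(0,1/160]$ and $u=s+\varepsilon$. Then*
$$c\,\alpha\,\frac{d\,u^\alpha\log(4/u)}{\varepsilon^2}\ \le\ m\ \le\ C\,B\,\frac{d\,u^\alpha\log(4/u)}{\varepsilon^2}.$$

For fixed $B$ and $\alpha$ the two bounds match, including the logarithm. The classical rate survives precisely when $s=O(\varepsilon)$. For fixed $s>0$ the rate is $1/\varepsilon^2$.

The upper bound rests on a localized version of Zou's *generalized Rademacher complexity*. For $\mathcal H\subseteq\{-1,+1,\star\}^n$ and uniform $\sigma\in\{-1,+1\}^n$, that complexity is
$$\mathrm{gRad}(\mathcal H)=\frac1n\,\mathbb E\max_{h\in\mathcal H}\langle\sigma,h\rangle,\qquad\text{where }\sigma_i\cdot\star=-1.$$
Zou bounds it by $C\sqrt{d/n}$. Our method also shows how far this constant can be lowered.

**Theorem 1.4 (Informal Theorem 3.4).** *For fixed $d\ge1$ and $n\to\infty$, the largest value of $\mathrm{gRad}$ over partial classes of VC dimension $d$ is $1+o(1)$ times its largest value over total classes of VC dimension $d$.*

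Our lower bound combines the sparse classes of [MN06, RR11] with Shamir's secret sharing [Sha79]. The upper bounds use the covers of [AHMW26] and Zou's observation that undefined coordinates can pay for stopping a chaining argument. Offset complexities and shifted symmetrization come from [LRS15, ZH18].

The results have three limitations.

- The upper bound in Theorem 1.3 is in expectation, for a randomized learner that knows the parameters.
- The lower bounds do not cover the case where Tsybakov's noise condition holds and the Bayes classifier also belongs to $\mathcal H$.
- Theorem 1.4 does not compute the common constant.

## 2 Lower bounds under the Bernstein condition

For a total class, a sample reveals which concepts have large error. A partial concept can have large error only because it is undefined on examples that have not been seen. We use this to hide the identity of the best concept.

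### 2.1 Hiding the best concept

**Theorem 2.1.** *Let $d\ge1$, $\alpha\in(0,1]$, $s\in[0,1]$, $\varepsilon\in(0,1/160]$ and $u=s+\varepsilon$. There are a finite partial class of VC dimension $d$ and finitely many distributions with the following properties.*

1. *Each distribution is $(161,\alpha)$-Bernstein and has undefined mass at most $s$.*
2. *Under each distribution, the best concept is a Bayes classifier defined on the whole support. Every other concept has excess error at least $s/4$.*
3. *Every learner with $n\le c\alpha\,d\,u^\alpha\log(4/u)/\varepsilon^2$ examples has expected excess error greater than $\varepsilon$ on some distribution of the family. On some distribution of the family, its excess error is also greater than $\varepsilon/2$ with probability at least $1/3$.*

*Proof.* Let $K$ be the largest power of two not exceeding $\max\{16,u^{-\alpha}/10\}$, and set
$$\beta=5\varepsilon K,\qquad n_0=\Big\lfloor\frac{d\log K}{500K\varepsilon^2}\Big\rfloor .$$
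Then $K\ge16$ and $u^{-\alpha}/20\le K\le32u^{-\alpha}$. Since $u^\alpha\ge\varepsilon$, we have $\beta\le1/2$. Moreover,
$$\alpha\log(4/u)\le\log80+\log K\le3\log K.$$
It therefore suffices to prove item 3 for $n\le n_0$.

Choose a power of two $q\ge\max\{K,2n_0\}$ and a map $\phi:\mathbb F_q\to[K]$ with fibers of equal size.

> **Construction.** The domain consists of *cells* $(b,j)\in[d]\times[K]$ and *keys* $(t,v)\in\mathbb F_q\times\mathbb F_q^d$. Let $p=(p_1,\dots,p_d)$ range over tuples of polynomials of degree at most $n_0$. Let $j_b(p)$ be the image under $\phi$ of the coefficient of $t^{n_0}$ in $p_b$.
>
> The concept $h_p$ labels a cell $(b,j)$ by $+1$ if $j=j_b(p)$, and by $-1$ otherwise. It labels a key $(t,v)$ by $-1$ if $v=p(t)$, and is undefined on the other keys.
>
> With probability $s/2$, the distribution $\mathcal D_p$ draws the key $(t,p(t))$ with $t$ uniform and gives it label $-1$. Otherwise it draws a uniform cell $x$ and a label of mean $\beta h_p(x)$.

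No key is ever labeled $+1$, and each concept has one positive cell in each block $b$. Hence the VC dimension is $d$. Under $\mathcal D_p$, the concept $h_p$ is a Bayes classifier and is defined on the whole support.

**The Bernstein condition.** Fix $p'\ne p$. The tuples $p$ and $p'$ agree on at most $n_0\le q/2$ values of $t$. So $\kappa=\mathbb P[h_{p'}(x)=\star]$ lies in $[s/4,s/2]$. Let $\xi$ be the fraction of blocks with $j_b(p')\ne j_b(p)$. Then
$$\mathcal E(h_{p'})=\kappa+\Big(1-\frac s2\Big)\frac{2\xi\beta}K\ge\frac s4+5\varepsilon\xi\ge\frac{\xi u}4 .$$
This proves item 2. Item 1 follows from
$$\mathbb P[\ell_{h_{p'}}\ne\ell_{h_p}]\le\kappa+\frac{2\xi}K\le\mathcal E(h_{p'})+40(\xi u)^\alpha\le161\,\mathcal E(h_{p'})^\alpha .$$

**The keys carry no information.** Draw $p$ uniformly, so that $J=(j_1,\dots,j_d)$ is uniform on $[K]^d$. Given $J$, the values of $p$ at any $n_0$ distinct points are independent and uniform.

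Let $S^\circ$ be the sample $S$ with the coordinate $v$ of every key erased. For $n\le n_0$, we can generate $S$ from $S^\circ$ using randomness independent of $J$. Given $J$, the entries of $S^\circ$ are i.i.d.

Changing $j_b$ changes the law of one entry by a KL divergence of at most
$$\frac2{dK}\,\beta\log\frac{1+\beta}{1-\beta}\le\frac{5\beta^2}{dK}.$$
Consequently,
$$I(j_b;S)\le I\big(j_b;S^\circ\mid (j_{b'})_{b'\ne b}\big)\le\frac{5n\beta^2}{dK}\le\frac{\log K}4 .$$

By Fano's inequality and $K\ge16$, every estimate of $j_b$ is wrong with probability at least $1/2$. So the learner's output disagrees with $h_p$ somewhere in block $b$ with probability at least $1/2$.

Let $\zeta$ be the fraction of blocks with a disagreement. Then $\mathbb E\zeta\ge1/2$, and hence $\mathbb P[\zeta\ge1/4]\ge1/3$. Since $h_p$ is a Bayes classifier, the excess error is at least $\zeta\beta/(2K)=5\varepsilon\zeta/2$. Both claims in item 3 hold on average over $p$, so each holds for some $p$. ∎

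### 2.2 Halfspaces with margin

The same obstruction occurs in a natural class. Work on the unit ball of $\ell_2$. For $\|w\|\le1$, let $h_w(x)$ be the sign of $\langle w,x\rangle$ if $|\langle w,x\rangle|\ge\gamma$, and $\star$ otherwise. The class $\mathcal H_\gamma$ of these concepts has VC dimension $O(1/\gamma^2)$ [AHHM21].

**Theorem 2.2.** *For every $\gamma\in(0,1)$ and every learner with $n\ge1$ examples, some distribution with deterministic labels is $(3,1)$-Bernstein for $\mathcal H_\gamma$ and forces $\mathbb E\,\mathcal E(\hat h)\ge1/(12\sqrt n)$.*

*Proof.* Let $q$ be large and $M=q+2q^2$. For $i\in[M]$, put $x_i=ae_0+be_i$, where $b^2=1-\gamma^2$ and $a^2=\gamma^2-b^2/q>0$. The mean $\bar x_I$ of the points indexed by $I$ has squared norm $a^2+b^2/|I|$.

If $h_w$ gives all of $I$ the label $z$, then $\gamma\le z\langle w,\bar x_I\rangle\le\|\bar x_I\|$. Thus $|I|\le q$, and $|I|=q$ forces $w=z\bar x_I/\gamma$. For this $w$, the concept $h_w$ equals $z$ on $I$ and is undefined on the other $x_i$.

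Let $\beta=1/(4\sqrt n)$, $|I|=q$ and $z\in\{-1,+1\}$. With probability $(1+\beta)/2$, the distribution $\mathcal D_{I,z}$ draws $(x_i,z)$ with $i$ uniform in $I$. Otherwise it draws $(x_i,-z)$ with $i$ uniform outside $I$. The concept $h^*$ just described has error $(1-\beta)/2$.

Every other concept errs on a part of $I$ of mass $L\ge1/(2q)$. It is correct on at most $q$ points outside $I$, of total mass $G\le1/(4q)\le L/2$. Hence $h^*$ is optimal and $L+G\le3(L-G)$, which is the Bernstein condition.

Now draw $I$ and $z$ uniformly. Generate the $n$ training examples and one test example by drawing the labels first and then the indices. Drawing the indices without replacement changes the joint law by at most $(n+1)^2/q$ in total variation. In the modified experiment, the indices are independent of $z$ and of the labels.

The two laws of the training labels, for $z=\pm1$, have KL divergence $n\beta\log\frac{1+\beta}{1-\beta}\le1/6$. By Pinsker's inequality, their total variation distance is below $0.29$. The expected excess error is therefore at least
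$$\frac\beta2(1-0.29)-\frac{(n+1)^2}q ,$$
which exceeds $1/(12\sqrt n)$ for large $q$. ∎

## 3 Localizing the generalized Rademacher complexity

In this section $\mathcal H\subseteq\{-1,+1,\star\}^n$ is nonempty and has VC dimension at most $d$, where $d\ge1$. Fix a total vector $f$ and let $\Delta(h)=|\{i:h_i\ne f_i\}|$, counting undefined coordinates as differences.

**Theorem 3.1.** *For all $\lambda,\rho\in(0,1]$,*
$$\mathbb E\max_{h\in\mathcal H}\big[\langle\sigma,h\rangle-\lambda\Delta(h)\big]\le\lambda\rho n+\frac{Cd\log(e/\rho)}\lambda .$$

For $d\le n$, the choice $\rho=1$ and $\lambda=\sqrt{d/n}$ recovers Zou's bound.

### 3.1 Covers near a center

For a total vector $g$, let $\mathrm{con}(g,h)$ be the number of coordinates where $h$ is defined and differs from $g$. We use two known results.

**Fact A** ([AHMW26, Theorem 2.4]). *For $\eta\in(0,1/2]$, there is a set of at most $\exp(Cd\log^2(1/\eta))$ total vectors that contains, for each $h\in\mathcal H$, some $g$ with $\mathrm{con}(g,h)\le\eta n$.*

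**Fact B** ([HLW94, AHHM21]). *The one-inclusion predictor does not depend on the order of its training sequence. It makes at most $d$ leave-one-out mistakes on any sequence realizable by $\mathcal H$.*

Using Fact A directly at scale $\rho$ would give $\log^2(e/\rho)$ in Theorem 3.1. We avoid this by first finding a small region that contains most of the differences from $f$, and applying Fact A only inside that region. The proof is in Appendix A.1.

**Lemma 3.2.** *For every real $k\in(0,n]$ and integer $j\ge1$, there is a distribution $\pi_{k,j}$ on total vectors such that every $h\in\mathcal H$ with $\Delta(h)\le k$ satisfies*
$$\pi_{k,j}\{g:\mathrm{con}(g,h)\le2^{-j}k\}\ge\exp\big(-Cdj^2\log(en/k)\big).$$

### 3.2 Stopping the chain

Consecutive approximations of $h$ may be far apart on its undefined coordinates. When this happens, one of them agrees with $\sigma$ on many such coordinates, and so it already beats $h$. Zou exploits this coordinate by coordinate, using real-valued approximations. We stop the whole chain at once.

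**Lemma 3.3.** *Fix $\sigma$, $h$ and $k>0$, and put $k_j=2^{-j}k$. Let $g_{j_0},\dots,g_J$ be total vectors with $\mathrm{con}(g_j,h)\le k_j$, and let $\lambda_j\in(0,1]$. Define*
$$a_j=|\{i:h_i=\star,\ g_{j,i}=\sigma_i\}|,\qquad Z_j=\langle\sigma,g_j-g_{j-1}\rangle-\lambda_jD_j,$$
*where $D_j$ is the Hamming distance between $g_j$ and $g_{j-1}$.*

1. *If $a_{j_0}\le2k_{j_0}$, then*
$$\langle\sigma,h\rangle\le\langle\sigma,g_{j_0}\rangle+\sum_{j=j_0+1}^J\big(Z_j^++9\lambda_jk_j\big)+2k_J .$$
2. *Suppose that $\sigma$ is uniform and that, given $\sigma$, the pair $(g_{j-1},g_j)$ has density at most $e^I$ with respect to a fixed distribution. Then $\mathbb EZ_j^+\le2(I+1)/\lambda_j$.*

*Proof.* Comparing coordinates gives
$$\langle\sigma,h\rangle\le\langle\sigma,g_j\rangle+2k_j-2a_j.\tag{1}$$
Where two total vectors differ, either one of them conflicts with $h$, or $h$ is undefined and one of them equals $\sigma$. Hence
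$$D_j\le k_j+k_{j-1}+a_j+a_{j-1}.\tag{2}$$

Let $\tau$ be the first $j>j_0$ with $a_j>2k_j$, or $J$ if there is none. By (2), we have $D_j\le9k_j$ for $j<\tau$ and $D_\tau\le7k_\tau+a_\tau$. Apply (1) at $\tau$ and telescope:
$$\langle\sigma,h\rangle\le\langle\sigma,g_{j_0}\rangle+\sum_{j=j_0+1}^{\tau}(Z_j+9\lambda_jk_j)+2k_\tau-a_\tau .$$
Either $2k_\tau-a_\tau<0$ or $\tau=J$. This proves item 1.

For a fixed pair of vectors,
$$\mathbb E_\sigma e^{\lambda_jZ_j/2}=\big(e^{-\lambda_j^2/2}\cosh\lambda_j\big)^{D_j}\le1.$$
The density assumption then gives $\mathbb Ee^{\lambda_jZ_j^+/2}\le1+e^I$. Item 2 follows from Jensen's inequality. ∎

*Proof of Theorem 3.1.* Let $\mathcal K$ consist of the numbers $n,n/2,n/4,\dots$ that are at least $\rho n$. Let $\pi_j$ be the average of $\pi_{k,j}$ over $k\in\mathcal K$.

For each $\sigma$, choose a maximizer $h$ and the smallest $k\in\mathcal K$ with $k\ge\Delta(h)$. Then $k\le2\Delta(h)+2\rho n$. Put $g_0=f$, so that $\mathrm{con}(g_0,h)\le k$ and $a_0\le k$.

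For $j\ge1$, independently draw $g_j$ from $\pi_j$ conditioned on $\mathrm{con}(g_j,h)\le2^{-j}k$. By Lemma 3.2, the density assumption in Lemma 3.3 holds with $I=Cdj^2\log(e/\rho)$.

Set $\theta=\lambda/48$ and $\lambda_j=\theta2^{j/2}$, and let $J$ be the last index with $\lambda_J\le1$. Then
$$9\sum_{j=1}^J\lambda_jk_j+2k_J\le22\theta k+4\theta^2k\le24\theta k\le\lambda\Delta(h)+\lambda\rho n .$$
Since $\mathbb E\langle\sigma,f\rangle=0$, Lemma 3.3 bounds the expected maximum by
$$\lambda\rho n+\frac{Cd\log(e/\rho)}\lambda\sum_{j\ge1}j^22^{-j/2}.$$
The series converges. ∎

### 3.3 The leading constant

Inequality (1) has a further consequence. A concept that is competitive on random signs must be defined almost everywhere that its approximations agree with those signs. Finitely many such concepts, obtained from independent signs, are then defined together on many coordinates. This lets us pass to a total class without increasing the VC dimension. The proof is in Appendix A.2.

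**Theorem 3.4.** *For every $d\ge1$ and $\eta>0$, the following holds for all sufficiently large $n$. Every partial class $\mathcal H\subseteq\{-1,+1,\star\}^n$ of VC dimension at most $d$ admits a total class $\mathcal G\subseteq\{-1,+1\}^n$ of VC dimension at most $d$ with*
$$\mathrm{gRad}(\mathcal H)\le\mathrm{gRad}(\mathcal G)+\eta/\sqrt n .$$

Total classes are also partial classes, and the two constant functions already have complexity $\Omega(1/\sqrt n)$. Theorem 1.4 follows.

## 4 Agnostic learning with optimal dependence on the undefined mass

**Theorem 4.1.** *Let $\mathcal H$ have VC dimension at most $d$, where $d\ge1$. Let $B\ge1$, $\alpha\in(0,1]$, $s\in[0,1]$, $\varepsilon\in(0,1)$ and $u=s+\varepsilon$. If $n\ge CBd\,u^\alpha\log(4/u)/\varepsilon^2$, then Algorithm 1 has $\mathbb E\,\mathcal E(\hat h)\le\varepsilon$ on every $(B,\alpha)$-Bernstein distribution of undefined mass at most $s$.*

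ERM can be misled by undefined labels, but only by about $s$. It therefore supplies a center close to $h^*$. We then run Zou's leave-one-out learner, which adapts the forecaster of [CS13], with a penalty for leaving that center.

> **Algorithm 1.** The input is two samples $S_1,S_2$, each of size $n$. Put $\lambda=\varepsilon/(C_0Bu^\alpha)$ for a large constant $C_0$.
>
> 1. Run ERM over $\mathcal H$ on $S_1$. Let $f$ be any total extension of its output.
> 2. For a labeled sequence $T$, define
> $$N(T)=\min_{h\in\mathcal H}\sum_{(x,y)\in T}\big(\mathbf 1\{h(x)\ne y\}+\lambda\mathbf 1\{h(x)\ne f(x)\}\big).$$
> 3. Define $\mu(x)=\mathbb E\big[N(\widetilde S_2,(x,-1))-N(\widetilde S_2,(x,+1))\big]$. Here $t$ is uniform on $[0,1/2]$, and $\widetilde S_2$ flips each label of $S_2$ independently with probability $t$.
> 4. Draw $\tau$ uniformly from $[-1,1]$ and return $\hat h(x)=2\cdot\mathbf 1\{\mu(x)>\tau\}-1$.

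The first step is controlled by the next lemma, proved in Appendix B.

**Lemma 4.2.** *Under the assumptions of Theorem 4.1, $R=\mathbb P[f(x)\ne h^*(x)]$ satisfies $\mathbb E_{S_1}R\le23Bu^\alpha$.*

*Proof of Theorem 4.1.* Condition on $S_1$. Changing one label changes $N$ by at most $1$, so $|\mu|\le1$. Averaged over $\tau$, the loss of $\hat h$ on $(x,y)$ is $(1-y\mu(x))/2$.

We repeat Zou's leave-one-out computation for the penalized function $N$. Fix a sequence $T$ of $n+1$ examples, and let $\mu_i$ be the prediction at $x_i$ from the other examples. Let $\Phi(t)$ be the expectation of $N$ after each label of $T$ is flipped independently with probability $t$.

Differentiating in each flip probability and integrating over $[0,1/2]$ gives $\sum_iy_i\mu_i=2(\Phi(1/2)-\Phi(0))$. At $t=1/2$ the labels are uniform signs. Therefore
$$\sum_{i=1}^{n+1}\frac{1-y_i\mu_i}2=N(T)+\frac{n+1}2-\Phi(1/2)=N(T)+\frac12\,\mathbb E\max_h\big[\langle\sigma,h\rangle-2\lambda\Delta(h)\big],$$
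where $h$ and $f$ are restricted to the points of $T$.

Now draw $T$ from $\mathcal D^{n+1}$. By exchangeability, the left side has expectation $(n+1)\,\mathbb E\,\mathrm{er}_{\mathcal D}(\hat h)$. Taking $h=h^*$ in the definition of $N$ gives $\mathbb EN(T)\le(n+1)(\mathrm{er}_{\mathcal D}(h^*)+\lambda R)$.

We have $\varepsilon\le u^\alpha$, so $2\lambda\le1$. Apply Theorem 3.1 with $\rho=u/2\le u^\alpha$, and then average over $S_1$ using Lemma 4.2:
$$\mathbb E\,\mathcal E(\hat h)\le24\lambda Bu^\alpha+\frac{Cd\log(4/u)}{\lambda n}.$$
For $C_0=48$ the first term is $\varepsilon/2$. The assumed sample size makes the second at most $\varepsilon/2$. ∎

## AI Disclosure

This paper, including its proofs, was written by an AI system. It has not been independently verified.

## References

- [AHHM21] N. Alon, S. Hanneke, R. Holzman, S. Moran. A theory of PAC learnability of partial concept classes. FOCS 2021.
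- [AHMW26] N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336.
- [BM06] P. Bartlett, S. Mendelson. Empirical minimization. Probab. Theory Related Fields, 2006.
- [CS13] N. Cesa-Bianchi, O. Shamir. Efficient transductive online learning via randomized rounding. In *Empirical Inference*, 2013.
- [HLW94] D. Haussler, N. Littlestone, M. Warmuth. Predicting $\{0,1\}$-functions on randomly drawn points. Inform. and Comput., 1994.
- [HM26] S. Hanneke, S. Moran. A theory of universal agnostic learning. arXiv:2601.20961.
- [HWX26] S. Hanneke, H. Wang, M. Xu. Optimal learning under Tsybakov noise. arXiv:2608.08416.
- [LRS15] T. Liang, A. Rakhlin, K. Sridharan. Learning with square loss: localization through offset Rademacher complexity. COLT 2015.
- [MN06] P. Massart, É. Nédélec. Risk bounds for statistical learning. Ann. Statist., 2006.
- [MQZ26] M. E. Mathiasen, J. Qian, N. Zhivotovskiy. An optimal agnostic PAC algorithm. arXiv:2608.06363.
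- [RR11] M. Raginsky, A. Rakhlin. Lower bounds for passive and active learning. NIPS 2011.
- [Sha79] A. Shamir. How to share a secret. Commun. ACM, 1979.
- [Tsy04] A. Tsybakov. Optimal aggregation of classifiers in statistical learning. Ann. Statist., 2004.
- [ZH18] N. Zhivotovskiy, S. Hanneke. Localization of VC classes: beyond local Rademacher complexities. Theoret. Comput. Sci., 2018.
- [Zou26] L.-Y. Zou. The optimal sample complexity of agnostic PAC learning for partial concept classes. arXiv:2611.27946.

## A Proofs for the generalized Rademacher complexity bounds

### A.1 Constructing the local covers

*Proof of Lemma 3.2.* After flipping coordinates, assume $f\equiv-1$. If $k>n/2$, take the uniform distribution on the set given by Fact A with $\eta=2^{-j-1}$. Assume from now on that $k\le n/2$.

Put $t=8d$ and $r=\lceil dn/k\rceil$. Draw $t+r$ independent uniform coordinates, and label the first $t$ by $+1$ and the rest by $-1$. Let $V$ be the set on which the one-inclusion predictor then outputs $+1$. Replace $V$ by $\varnothing$ if the sequence is not realizable or if $|V|>5k$.

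Fix $h$ with $\Delta(h)\le k$, and let $P_\pm=\{i:h_i=\pm1\}$. Fix $Q\subseteq P_+$ with $|Q|\ge2^{-j-1}k$. Consider the event that the first $t$ coordinates lie in $Q$ and the others lie in $P_-$. Its probability is at least
$$(2^{-j-1}k/n)^{8d}(1-k/n)^r\ge(2^{-j-1}k/n)^{8d}e^{-2d-1}.$$

Condition on this event. A fresh uniform point of $Q$ is exchangeable with the $t$ positive examples, and a fresh uniform point of $P_-$ is exchangeable with the $r$ negative ones. Before any replacement of $V$, Fact B therefore gives
$$\mathbb E|Q\setminus V|\le\frac{d|Q|}{t+1}\le\frac{|Q|}8,\qquad\mathbb E|P_-\cap V|\le\frac{dn}{r+1}\le k .$$
By Markov's inequality, with conditional probability at least $1/2$ we have both $|Q\setminus V|\le|Q|/2$ and $|V|\le5k$. Unconditionally, $V$ thus covers half of $Q$ with probability at least $p=\exp(-Cdj\log(en/k))$.

Let $U$ be the union of $j+1$ independent copies of $V$. Apply the preceding bound successively to the uncovered part of $P_+$, as long as that part has at least $2^{-j-1}k$ elements. With probability at least $p^{j+1}$, we obtain $|P_+\setminus U|\le2^{-j-1}k$. We always have $|U|\le5(j+1)k$.

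Set $g=-1$ outside $U$. Inside $U$, choose $g$ uniformly from the set that Fact A gives for $\mathcal H|_U$ with $\eta=2^{-j-1}/(5(j+1))$. With conditional probability at least $\exp(-Cdj^2)$, there are at most $2^{-j-1}k$ conflicts inside $U$. The law of $g$ does not depend on $h$, and it is the required distribution. ∎

### A.2 Passing to a total class

*Proof of Theorem 3.4.* All thresholds on $n$ below depend only on $d$ and $\eta$. We obtain the bound with $4\eta$ in place of $\eta$, which suffices.

Let $F_j$ be the set given by Fact A at scale $2^{-j}$, and put $k_j=2^{-j}n$. For each $\sigma$, fix a maximizer $h_\sigma$ and vectors $g_j(\sigma)\in F_j$ with $\mathrm{con}(g_j,h_\sigma)\le k_j$. Write $\psi(\sigma)=\langle\sigma,h_\sigma\rangle$, and define $a_j$ and $Z_j$ as in Lemma 3.3.

**The fine scales.** Put $\lambda_j=\min\{1,j2^{j/2}\sqrt{d/n}\}$ and
$$W=2+\sum_{j=J+1}^{\lceil\log_2n\rceil}(Z_j^++9\lambda_jk_j).$$
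By Lemma 3.3, we have $\psi\le\langle\sigma,g_J\rangle+W$ whenever $a_J\le2k_J$, and
$$\mathbb EW\le C\sqrt{dn}\sum_{j>J}j2^{-j/2}+Cd\log^3n .$$
Choose $J$ so large that $\mathbb EW\le\eta\sqrt n$ for large $n$.

Let $M=\lceil\exp(CdJ^2)\rceil$ be an upper bound on $|F_J|$. Increase $J$ if necessary so that $56\cdot2^{-J}\log(M+1)\le\eta^2$. Then choose $J'>J$ with $4^M(3M+1)k_{J'}\le k_J$, and put $\delta=\min\{1,(\eta/2M)^2\}$.

Call $\sigma$ *tight* if $a_J\le2k_J$ and $a_{J'}\le2k_{J'}$. Partition the tight vectors according to $g_J(\sigma)$. Let $\Omega_1,\dots,\Omega_m$ be the parts of probability at least $\delta$, and let $g^1,\dots,g^m$ be the corresponding members of $F_J$. If $m=0$, let $\mathcal G$ consist of one constant vector and skip the next step.

**The total class.** A tuple $(w^1,\dots,w^m)\in F_{J'}^m$ divides the coordinates into at most $2^m$ *atoms*, according to the column $(w^1_i,\dots,w^m_i)$. Call $(\sigma^1,\dots,\sigma^m)$ *generic* if, for every such tuple and each of its atoms $A$,
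$$|\{i\in A:\sigma^b_i=w^b_i\text{ for all }b\}|\ge2^{-m}|A|-k_{J'} .$$
By Hoeffding's inequality, independent uniform vectors fail to be generic with probability at most $|F_{J'}|^M2^M\exp(-2\cdot4^{-J'}n)$. For large $n$ this is below $\delta^M$. Hence $\Omega_1\times\dots\times\Omega_m$ contains a generic tuple. Fix one, and put $w^b=g_{J'}(\sigma^b)$ and $h^b=h_{\sigma^b}$.

Among the coordinates where $\sigma^b=w^b$, tightness leaves at most $3k_{J'}$ with $h^b\ne w^b$. So every atom with more than $2^M(3M+1)k_{J'}$ elements contains a *representative*, meaning a coordinate where $h^b=w^b$ for all $b$.

The remaining atoms contain at most $k_J$ coordinates in total. Overwrite these coordinates by $-1$ in every $w^b$, and let $\mathcal G=\{w^1,\dots,w^m\}$.

A set shattered by $\mathcal G$ avoids the overwritten coordinates and meets each atom at most once. Replacing its points by representatives gives a set shattered by $\mathcal H$. Thus $\mathcal G$ has VC dimension at most $d$.

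The argument for (2) shows that $w^b$ was within distance $3k_J+3k_{J'}$ of $g^b$ before the overwriting. It is now within distance $7k_J$.

**Comparing the maxima.** Let $\psi_{\mathcal G}(\sigma)=\max_{w\in\mathcal G}\langle\sigma,w\rangle$, and fix one $w\in\mathcal G$. We bound $\psi-\psi_{\mathcal G}$ in three cases.

- On $\Omega_1\cup\dots\cup\Omega_m$, the difference is at most $W+\max_b\langle\sigma,g^b-w^b\rangle^+$. By the sub-Gaussian maximal inequality, the last term has expectation at most $\sqrt{56k_J\log(M+1)}\le\eta\sqrt n$.
- On a part of probability below $\delta$ with $g_J=g$, the difference is at most $W+|\langle\sigma,g\rangle|+|\langle\sigma,w\rangle|$. By Cauchy–Schwarz, the last two terms contribute at most $2M\sqrt{\delta n}\le\eta\sqrt n$ over all such parts.
- If $\sigma$ is not tight, (1) gives $\psi\le\langle\sigma,g_j\rangle-2k_{J'}$ for some $j\in\{J,J'\}$. Then $\psi\le\psi_{\mathcal G}$ unless some $g\in F_J\cup F_{J'}\cup\{w\}$ has $|\langle\sigma,g\rangle|>k_{J'}$. That event has probability exponentially small in $n$, and $\psi-\psi_{\mathcal G}\le2n$ always holds.

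Adding the contributions gives $\mathbb E\psi\le\mathbb E\psi_{\mathcal G}+4\eta\sqrt n$ for large $n$. ∎

## B Proofs for the agnostic learner

### B.1 A one-sided deviation bound

Uniform convergence fails for partial classes. It can be recovered if undefined points are counted on only one side, as in [AHMW26]. We need a relative version.

**Lemma B.1.** *Let $\mathcal F$ be a partial class of VC dimension at most $d$, where $d\ge1$. Let $S,S'$ be the empirical measures of two independent samples of size $n$ from $\mathcal D$. For $\nu\in(0,1]$,*
$$\mathbb E\sup_{g\in\mathcal F}\big[S'(g=+1)-(1+\nu)S(g\ne-1)\big]\le\Gamma:=\frac{6d}{\nu n}\log\Big(e+\frac{e\nu n}d\Big).$$
*The same bound holds with either $S$ or $S'$ replaced by $\mathcal D$.*

*Proof.* The last claim follows from the first by Jensen's inequality.

For the first, exchange the $i$-th points of the two samples according to independent signs, and split the supremum into two. It then suffices to prove $\mathbb E_\sigma\max_gY_g\le n\Gamma/2$ on any $n$ fixed points, where
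$$Y_g=|\{i:\sigma_i=+1,\ g_i=+1\}|-(1+\nu)\,|\{i:\sigma_i=-1,\ g_i\ne-1\}| .$$

Put $\theta=\nu/3$, $a=e^\theta-1$ and $b=1-e^{-\theta(1+\nu)}$. The inequality $e^\theta+e^{-\theta(1+\nu)}\le2-\theta\nu+3\theta^2=2$ shows that $a\le b$. Also $b\le\nu$. We have
$$e^{\theta Y_g}=\prod_{\sigma_i=+1}\big(1+a\mathbf 1\{g_i=\sigma_i\}\big)\prod_{\sigma_i=-1}\big(1-b+b\mathbf 1\{g_i=\sigma_i\}\big).$$

Let $\mathcal F_T$ be the set of fully defined patterns on $T\subseteq[n]$. Expanding the products gives
$$\max_ge^{\theta Y_g}\le\sum_{T\subseteq[n]}b^{|T|}\,\mathbf 1\{\sigma_T\in\mathcal F_T\}\prod_{i\notin T}\big(1-b\mathbf 1\{\sigma_i=-1\}\big).$$
The right side has expectation $\sum_T(b/2)^{|T|}(1-b/2)^{n-|T|}|\mathcal F_T|$. By the Sauer–Shelah lemma applied to each total class $\mathcal F_T$, this is at most
$$\sum_{i\le d}\binom ni\Big(\frac b2\Big)^i\le\Big(e+\frac{e\nu n}d\Big)^d .$$
Jensen's inequality completes the proof. ∎

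### B.2 Accuracy of the center

*Proof of Lemma 4.2.* Let $g$ be a total extension of $h^*$. Divide the examples into $Z^+=\{(x,y):g(x)=y\}$ and its complement $Z^-$.

For $h\in\mathcal H$, define partial concepts $h^+$ and $h^-$ on examples. On $Z^\pm$, the concept $h^\pm$ equals $+1$, $\star$ or $-1$ according as $h(x)$ equals $-g(x)$, $\star$ or $g(x)$. Outside $Z^\pm$ it equals $-1$. Each of the two resulting classes has VC dimension at most $d$.

For a probability measure $Q$, put $L_Q(h)=Q(h^+\ne-1)$ and $G_Q(h)=Q(h^-=+1)$. Then
$$\mathrm{er}_Q(h)-\mathrm{er}_Q(g)=L_Q(h)-G_Q(h).$$

Let $S$ be the empirical measure of $S_1$, and set $\nu=u^{1-\alpha}/(6B)\le1$. The assumed sample size gives $\nu n/d\ge C\log(4/u)/u$, and hence $\Gamma\le u$.

By Lemma B.1 and the bound on the undefined mass, there are random variables $X_1,X_2$ of mean at most $u$ such that, for all $h\in\mathcal H$,
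$$L_{\mathcal D}(h)\le(1+\nu)L_S(h)+s+X_1,\qquad G_S(h)\le(1+\nu)\big(G_{\mathcal D}(h)+s\big)+X_2 .$$

Let $h_0$ be the output of ERM. Since $\mathrm{er}_S(h_0)\le\mathrm{er}_S(h^*)$, we have $L_S(h_0)\le G_S(h_0)+X_3$, where $X_3=S(h^*=\star)$ has mean at most $s$. Combining the three inequalities gives
$$\mathbb E\big[L_{\mathcal D}(h_0)-G_{\mathcal D}(h_0)\big]\le3\nu\,\mathbb EG_{\mathcal D}(h_0)+7s+3u .$$

Put $\bar{\mathcal E}=\mathbb E\,\mathcal E(h_0)$. Since $\mathrm{er}_{\mathcal D}(g)\le\mathrm{er}_{\mathcal D}(h^*)$, the left side is at least $\bar{\mathcal E}$.

On the event counted by $G_{\mathcal D}(h_0)$, the concept $h_0$ is correct and $h^*$ is not. The Bernstein condition and Jensen's inequality therefore give $\mathbb EG_{\mathcal D}(h_0)\le B\bar{\mathcal E}^\alpha$. It follows that
$$\bar{\mathcal E}\le\tfrac12u^{1-\alpha}\bar{\mathcal E}^\alpha+10u\le\tfrac12(u+\bar{\mathcal E})+10u,$$
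so $\bar{\mathcal E}\le21u$.

Finally, if $f(x)\ne h^*(x)$, then either one of $h_0,h^*$ is undefined at $x$, or their losses differ. Hence
$$\mathbb ER\le2s+B(21u)^\alpha\le23Bu^\alpha .\qquad∎$$
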